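\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Av}{{\rm Av}}
\newcommand{\CG}{{\rm CG}}
\newcommand{\med}{{\rm med}}
\newcommand{\fw}{\Rightarrow}
\begin{document}

\title{Minimum Cost List Recolouring: a Dichotomy for All Digraphs
and Finite Valued Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homomorphism of a digraph $G$ to a digraph $H$ colours the vertices
of $G$ by vertices of $H$ so that arcs go to arcs. When each vertex has
a list of allowed colours and a cost for each of them, the minimum cost
homomorphism problem asks for a cheapest homomorphism. We study the
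version in which a homomorphism is given, and we want the cheapest one
that can be reached from it by recolouring one vertex at a time, always
within the lists. We classify this problem, with costs written in
binary, for every fixed digraph, and more generally for every finite
valued constraint language on a finite domain. It is polynomial-time
solvable if an explicit graph on pairs of colours is bipartite and
reachable solutions can always be reached in polynomially many moves.
Otherwise it is NP-hard. Under the first condition, the number of moves
needed is either at most quadratic or exponential in the worst case,
and one can decide which. For undirected graphs the first condition
implies the second, but for digraphs it does not.
\end{abstract}

\section{Introduction}

Minimum cost homomorphisms first appeared in a model of repair analysis
\cite{lora}. A {\em homomorphism} of a digraph $G$ to a digraph $H$ is
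a mapping of $V(G)$ to $V(H)$ that takes arcs to arcs. In the problem
MinHOM($H$) we are given $G$ and a cost for each vertex and each of its
possible images, and we look for a homomorphism of least total cost.
The problem was first classified for special families of targets, such
as the locally semicomplete and the quasi-transitive digraphs
\cite{source}. Dichotomies are now known for all digraphs \cite{HR},
all finite relational structures \cite{Tak} and all conservative valued
constraint languages \cite{KZ}.

Our starting point is a difference between the hardness proofs of
Gupta, Gutin, Karimi, Kim and Rafiey \cite{source}. For locally
semicomplete targets they use a long cycle which may wind around the
target either $k$ or $k+1$ times. The hard choice is thus between
homomorphisms that are globally different. For their transitive
obstructions $O_1,\ldots,O_4$ the hard choice is made vertex by vertex.
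This suggests asking for which targets the hardness survives when only
local changes to a given homomorphism are allowed. The question also
arises whenever a system is already running and has to stay feasible
while it is being improved. We answer it for all digraphs, and in the
generality of \cite{KZ}.

A {\em language} $\Gamma$ is a finite set of functions
$\varphi:D^r\to\mathbb Q\cup\{\infty\}$, of any arities, on a finite
set $D$ of {\em colours}. An {\em instance} has a set $V$ of variables,
a list $L(v)\subseteq D$ and rational costs $c_a(v)$, $a\in L(v)$, for
each variable, and a family of {\em constraints}
$\varphi(v_1,\ldots,v_r)$ with $\varphi\in\Gamma$. A {\em solution} is
a choice of colours $s(v)\in L(v)$ whose cost
$$\Phi(s)=\sum_{v}c_{s(v)}(v)+\sum\varphi(s(v_1),\ldots,s(v_r))$$
is finite. A {\em move} leads from one solution to another by changing
the colour of one variable. Every instance comes with a starting
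solution $f$. The {\em minimum cost recolouring problem}
MinREC($\Gamma$) asks for a cheapest solution that can be reached from
$f$ by moves. Costs are written in binary.

A digraph $H$, possibly with loops, is the language whose only function
is $0$ on arcs and $\infty$ elsewhere. We always take $\Gamma$ to be
closed under identification of arguments. This does not change the
problem, and it lets us assume that the variables of each constraint
are distinct.

The {\em conflict graph} $\CG(\Gamma)$ has as vertices the ordered
pairs of distinct colours. Each $(a,b)$ is adjacent to $(b,a)$. In
addition, $(a,b)$ and $(c,d)$ are joined by a {\em conflict}, possibly
a loop, if fixing all but two arguments of some $\varphi\in\Gamma$
gives a function $\psi$ with
$$\psi(a,c),\ \psi(b,c),\ \psi(a,d)<\infty,\qquad
\psi(a,c)+\psi(b,d)>\psi(b,c)+\psi(a,d).$$
For a digraph this says that $ac$, $bc$, $ad$ are arcs and $bd$ is not.
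We prove the following two dichotomies.

\begin{theorem}\label{diam}
Let $\Gamma$ be a language such that $\CG(\Gamma)$ is bipartite. Either
every reachable solution of every instance with $n$ variables can be
reached in $O(n^2)$ moves, or there are arbitrarily large instances in
which some reachable solution needs $2^{\Omega(n)}$ moves. Given
$\Gamma$, one can decide which case holds.
\end{theorem}

In the first case we call $\Gamma$ {\em balanced}.

\begin{theorem}\label{main}
Let $\Gamma$ be a language. If $\CG(\Gamma)$ is bipartite and $\Gamma$
is balanced, then MinREC($\Gamma$) is polynomial-time solvable, and so
is the problem of finding moves that lead to an optimal solution. In
all other cases MinREC($\Gamma$) is NP-hard.
\end{theorem}

The second condition cannot be dropped: Proposition \ref{example} gives
an unbalanced digraph on eight vertices with a bipartite conflict
graph. Our reduction for unbalanced languages uses exponentially large
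costs, and we make no claim about these languages when costs are
written in unary. For two natural classes the criterion simplifies.
Recall that a digraph is {\em locally semicomplete} if any two vertices
with a common in-neighbour or a common out-neighbour are adjacent.

\begin{corollary}\label{cor}
{\rm (a)} Let $H$ be an undirected graph, with loops allowed. Then
MinREC($H$) is polynomial-time solvable if $\CG(H)$ is bipartite, and
NP-hard otherwise. The polynomial cases include $K_3$ and all circular
cliques $K_{p/q}$ with $2\le p/q<4$.

{\rm (b)} Let $H$ be a locally semicomplete digraph with no loops and
no $2$-cycles. Then MinREC($H$) is NP-hard if the in- or
out-neighbourhood of some vertex contains a directed triangle, and
polynomial-time solvable otherwise.
\end{corollary}

Part (b) explains the difference we started from. By \cite{source},
MinHOM($H$) is NP-hard for every connected locally semicomplete $H$
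that is neither acyclic nor a directed cycle. For the polynomial
targets in (b), all of this hardness lies in choosing the starting
solution. The digraphs $O_i$, on the other hand, remain hard: in the
labelling of \cite{source}, their conflict graphs contain the cycle
$(1,2),(4,3),(6,5),(1,3),(6,3)$.

Optimization over reachable solutions was proposed by Ito, Mizuta,
Nishimura and Suzuki \cite{IMNS}, who studied independent sets. More is
known about deciding whether one given solution can be reached from
another. This has been classified for two colours \cite{GKMP,Schw}. For
more colours it is polynomial-time solvable for $K_3$ \cite{CHJ},
circular cliques with $p/q<4$ \cite{BMMN}, square-free graphs
\cite{Wro} and several further families \cite{Kim,LMS}. We know of no
earlier classification of MinREC, even for undirected graphs. If no
function in $\Gamma$ takes the value $\infty$, then all solutions are
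reachable, and Theorem \ref{main} reduces to the finite-valued case of
\cite{KZ}.

Several of our tools have precedents. Graphs on pairs of colours are
used in \cite{HR,KZ,Tak}, and tournaments on the colours in \cite{CCJ}.
Kimura \cite{Kim} uses a one-sided version of Lemma \ref{exchange}, for
relations on a linearly ordered domain. Heights and winding numbers
underlie \cite{BMMN,CHJ,Wro}, and commuting local moves are known to
produce distributive lattices \cite{FK,Propp}. The main new steps are
the local description of heights for an arbitrary language, the
resulting criterion for balance, and the hardness of every unbalanced
language.

In Section \ref{term} we define heights and show that they form a
lattice. In Section \ref{gears} we describe this lattice locally. The
polynomial cases are treated in Section \ref{poly} and the hard cases
in Section \ref{hard}. In Section \ref{dig} we return to digraphs.

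\section{Further Terminology and Notation}\label{term}

Except in Lemma \ref{odd} and Section \ref{dig}, we assume that
$\CG(\Gamma)$ is bipartite, and we fix one side $T$ of a bipartition.
It contains exactly one of $(a,b)$ and $(b,a)$, so it is a tournament
on $D$, not necessarily transitive. We write $a\fw b$ if $(a,b)\in T$.
A move from colour $a$ to colour $b$ is {\em forward} if $a\fw b$, and
{\em backward} otherwise. A {\em walk} is a sequence of moves.
Variables that occur in no constraint can be handled separately, so we
assume that there are none.

For integer vectors, $\wedge$, $\vee$ and $\med$ denote the
coordinatewise minimum, maximum and median of three. A {\em path} is a
sequence of vectors in which consecutive terms differ by a unit vector
$\pm e_v$. It is {\em direct} if every coordinate is monotone along it.
Components of a set of vectors are defined by paths.

\begin{lemma}\label{exchange}
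Let two moves of different variables, both forward or both backward,
lead from $s$ to $s_1$ and to $s_2$. Making both changes gives a
solution $s_{12}$, and $\Phi(s)+\Phi(s_{12})\le\Phi(s_1)+\Phi(s_2)$.
\end{lemma}

\pf A term of $\Phi$ that involves at most one of the two variables
contributes equally to both sides. Any other term satisfies the
inequality, since otherwise a conflict would join two vertices on the
same side of the bipartition. \qed

For a solution $s$, let $\Av(s,v)$ be the set of colours {\em
available} to $v$, that is, $s(v)$ and the colours to which $v$ can
move. The strong components of $T[\Av(s,v)]$ are called {\em blocks}.
They are linearly ordered, with all arcs going from earlier to later
blocks. The {\em current block} of $v$ is the one containing $s(v)$.
The {\em length} of a move is the signed number of blocks by which it
advances.

\begin{lemma}\label{blocks}
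Let a forward move of $u$ lead from $s$ to $s'$, and let $v\ne u$. Then
$Z=\Av(s,v)\cap\Av(s',v)$ is the union of a final segment of the blocks
of $\Av(s,v)$, and of an initial segment of the blocks of $\Av(s',v)$.
\end{lemma}

\pf Let $a\in Z$, $b\in\Av(s,v)$ and $a\fw b$. Recolour $v$ with $a$ in
$s$. Now the move of $u$ and the move of $v$ to $b$ are both possible
and forward, so $b\in Z$ by Lemma \ref{exchange}. Hence no arc leaves
$Z$ in $T[\Av(s,v)]$. In the same way, backward moves from $s'$ show
that no arc enters $Z$ in $T[\Av(s',v)]$. \qed

In both sets the blocks inside $Z$ are the strong components of $T[Z]$,
and $s(v)\in Z$. This gives two properties of a move of $u\ne v$.

\begin{description}
\item{(P1)} It does not change the current block of $v$, or the length
of a move between two colours that are available to $v$ both before and
after it.
\item{(P2)} If it is forward, the blocks that followed the current
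block of $v$ remain available in the same relative positions. If it is
backward, the same holds for the blocks that preceded it.
\end{description}

The {\em box} of $s$ is the product of the current blocks of all
variables. By (P1), its members are solutions reachable from $s$, and
they all have the same box. Inside a block a variable can get anywhere
by forward moves alone, and also by backward moves alone. So (P2) shows
that $\Av(\cdot,v)$ is constant on a box.

A {\em step} $+v$ or $-v$ changes a box by replacing the block of $v$
with the next or the previous one. A move of length $k$ amounts to
$|k|$ steps, and every step can be made by one move. By (P2), two steps
of the same sign and of different variables that are possible at the
same box can be made in either order, with the same result. Now
consider two consecutive steps of opposite signs. If they belong to the
same variable, they {\em cancel}. Otherwise the last remark, applied to
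the box between them, shows that they can be {\em swapped}.

The {\em height} of $v$ on a walk is the total length of its moves. Let
$\Lambda\subseteq\Z^V$ be the set of height vectors of walks from $f$.

\begin{lemma}\label{lattice}
{\rm (a)} Swaps and cancellations turn any sequence of steps into one
in which no variable has steps of both signs. The positive steps can
then be put first, or last.

{\rm (b)} All walks from $f$ with height vector $x$ end in the same box
$\sigma(x)$. The block of $v$ in $\sigma(x)$ depends only on $x_v$.

{\rm (c)} The set $\Lambda$ is closed under $\wedge$ and $\vee$. Any
two of its points are joined by a direct path in $\Lambda$, along which
$\sigma$ changes by steps.
\end{lemma}

\pf Take a shortest sequence that can be obtained by swaps and
cancellations. By swaps, its positive and its negative steps can be
interleaved in any way. If both $+v$ and $-v$ occurred, we could make
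them consecutive and cancel them. This proves (a).

Given walks from $f$ with height vectors $x$ and $y$, apply (a) to the
reverse of the first followed by the second. The result has exactly
$|y_v-x_v|$ steps of each variable $v$. This proves (b) and gives a
direct path. It passes through $x\vee y$ if the positive steps come
first, and through $x\wedge y$ if they come last. \qed

In particular, $\Lambda$ is closed under medians. We will use the
theorem of Baker and Pixley \cite{BP} in the following form: a set of
vectors that is closed under medians contains every vector that agrees,
on each set of at most two coordinates, with one of its members.

A {\em period} is a vector $z\in\Lambda$ with $\sigma(z)=\sigma(0)$, or
equivalently the height vector of a closed walk. Concatenating walks
shows that the periods form a group $P$, that $\Lambda+P=\Lambda$, and
that $\sigma(x)=\sigma(y)$ if and only if $x-y\in P$. So $\Lambda$ is a
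finite union of cosets of $P$, and each projection $\Lambda_v$ is a
finite interval or $\Z$. Variables $u$ and $v$ are {\em linked} if the
projection $\Lambda_{uv}$ is not $\Lambda_u\times\Lambda_v$.

\begin{lemma}\label{linked}
If $u$ and $v$ are linked, then $z_u$ and $z_v$ have the same sign for
every period $z$. If also $\Lambda_u=\Z$, there is $\rho>0$ such that
$z_v=\rho z_u$ for all periods, and $x_v-\rho x_u$ is bounded on
$\Lambda$.
\end{lemma}

\pf Suppose that $z_u>0\ge z_v$. For $x\in\Lambda$ and $k>0$, the points
$x\vee(x+kz)$ and $x\wedge(x-kz)$ project to $(x_u\pm kz_u,x_v)$. Direct
paths between them show that $\Lambda_{uv}=\Z\times\Lambda_v$, a
contradiction. The other cases follow by negating $z$ or exchanging $u$
and $v$. If $\Lambda_u=\Z$, fix a period $z'$ with $z'_u>0$. For any
period $z$, the period $z'_uz-z_uz'$ vanishes at $u$, hence at $v$. So
$\rho=z'_v/z'_u$ is as required. \qed

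\section{Types and Gears}\label{gears}

The {\em kind} of a constraint consists of its function and of the
lists and starting colours of its arguments. A kind $\kappa$ is itself
an instance with one constraint, and we denote its lattice by
$\Lambda^\kappa$. (Unary costs have no effect on heights.) The $i$th
variable of a constraint of kind $\kappa$ occupies the {\em port}
$(\kappa,i)$. The {\em type} of a variable is the set of ports that it
occupies. Only finitely many types occur in instances of $\Gamma$.

The {\em star} $S_\tau$ of a type $\tau$ has a centre and, for each port
in $\tau$, one constraint in which the centre occupies this port. These
constraints share no other variable. Let $J_\tau$ be the set of heights
of the centre, and let $\beta_\tau(t)$ be its block at height $t$.

\begin{lemma}\label{types}
For each type $\tau$ and port $\omega\in\tau$ there is a nondecreasing
map $\mu_{\tau,\omega}:J_\tau\to\Z$ with the following property. Let a
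walk from the start of any instance give height $t$ to a variable $v$
of type $\tau$. Then $t\in J_\tau$, and the block of $v$ is
$\beta_\tau(t)$. If $v$ occupies $\omega$ in a constraint $C$, then the
restriction of the walk to the instance $C$ gives $v$ height
$\mu_{\tau,\omega}(t)$.
\end{lemma}

\pf First consider the centre of $S_\tau$. A block of the star is
strongly connected and available in $C$, so it lies within a block of
$C$. Hence each step of the star has a well-defined length in $C$,
which is nonnegative for a positive step. By (P1), applied in $C$, swaps
preserve these lengths. By Lemma \ref{lattice}(a), a walk that gives the
centre height $0$ in the star also gives it height $0$ in $C$. So its
height in $C$ is a nondecreasing function of its height in the star.
This defines $\mu_{\tau,\omega}$.

Now let $v$ have type $\tau$ in an instance $I$. For each port in
$\tau$, choose a representative among the constraints in which $v$
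occupies this port. Copying the colours of the representatives turns a
walk in $I$ into a walk in $S_\tau$. Every colour available to $v$ in
$I$ is available in $S_\tau$. We show by induction along the walk that
$v$ has the same height and block in $I$ as in $S_\tau$, and the same
height in each constraint $C$ as in its representative $C'$.

Only moves of $v$ of nonzero length matter. By splitting moves and by
symmetry, it suffices to consider a move from $a$ to $b$ of length $1$
in $I$. Let $B$ be the block of $b$ in $I$. The star also has a block
$B'$ immediately after the current one. Let $b'\in B'$.

Let $h$ be the common height of $v$ in $C$ and $C'$. Let $r$ be its
height in $C$ after a move to $b$, and $r'$ its height in $C'$ after a
move to $b'$. As $C$ and $C'$ have the same kind, $v$ has the same block
$\beta(j)$ at height $j$ in both. The blocks $\beta(h),\ldots,\beta(r)$
are now available in $C$, in this order, and
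$\beta(h),\ldots,\beta(r')$ are available in $C'$.

Suppose that $b\notin B'$. Then $b'\fw b$, which excludes $r<r'$. So
$b'$ is available in every $C$, and hence in $I$. Since $a\fw b'\fw b$
and $b'$ is not in the current block, $b'\in B$. But $B$ lies within one
block of the star, so $b\in B'$, a contradiction.

Thus $b\in B'$ and $B\subseteq B'$. We may now take $b'=b$. Blocks that
are available together are disjoint, so $r=r'$. Therefore
$B'\subseteq\beta(r)$ is available in every $C$, and $B'=B$. \qed

For a constraint $C$, let $\mu_C(x)$ be the vector obtained by applying
the appropriate maps $\mu_{\tau,\omega}$ to the heights of its
variables. Write $\tau(v)$ for the type of $v$, and put
$$M=\Big\{x\in\prod_{v}J_{\tau(v)}:\ \mu_C(x)\in\Lambda^\kappa
\mbox{ for every constraint $C$, of kind $\kappa$}\Big\}.$$
The maps are nondecreasing, so $M$ is closed under $\wedge$ and $\vee$.

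\begin{lemma}\label{local}
The lattice $\Lambda$ is the component of $0$ in $M$. If $x\in\Lambda$
and $y\in M$ lies between $0$ and $x$ in every coordinate, then
$y\in\Lambda$.
\end{lemma}

\pf By Lemmas \ref{lattice} and \ref{types}, $\Lambda$ lies in this
component. Let $x\in\Lambda$ and $x+e_v\in M$. Take $s\in\sigma(x)$ and
recolour $v$ with some $b\in\beta_{\tau(v)}(x_v+1)$. On each constraint
$C$ the result lies in the box with height vector $\mu_C(x+e_v)$, so it
is a solution. Since $s(v)\fw b$ and $b$ is outside the current block,
the step $+v$ is possible, and $x+e_v\in\Lambda$. The case of $x-e_v$ is
symmetric. Finally, the map $w\mapsto\med(0,w,y)$ turns a path from $0$
to $x$ into a path in $M$ from $0$ to $y$, possibly with repeated
terms. \qed

A {\em coupling} is a tuple $\gamma=(\tau,\kappa,i,j,\tau')$ with
$i\ne j$, $(\kappa,i)\in\tau$ and $(\kappa,j)\in\tau'$. Any two
variables of a constraint determine a coupling. Let
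$$E_\gamma=\{(s,t)\in J_\tau\times J_{\tau'}:\
(\mu_{\tau,(\kappa,i)}(s),\mu_{\tau',(\kappa,j)}(t))
\in\Lambda^\kappa_{ij}\},$$
and let $E^0_\gamma$ be the component of $(0,0)$ in $E_\gamma$. By Lemma
\ref{local}, the heights of two such variables always form a pair in
$E^0_\gamma$.

A {\em network} is an instance with some variables designated as {\em
centres}, in which every constraint contains one or two centres and
every other variable occurs in only one constraint. For such a variable
the map $\mu$ is the identity. So the projection $M'$ of $M$ to the
centres is defined by the intervals $J_\tau$ and by one relation
$E_\gamma$ for each constraint with two centres.

\begin{lemma}\label{network}
In a network, a point of $M$ belongs to $\Lambda$ if and only if its
projection lies in the component of $0$ in $M'$.
\end{lemma}

\pf Necessity is clear. Two points of $M$ with the same projection are
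joined in $M$, by following a direct path in each constraint in turn. By
Lemma \ref{local}, it remains to lift a unit change in $M'$, in which a
centre $u$ goes from height $s$ to $s+1$.

Let $u$ occupy $(\kappa,i)$ in a constraint, with map $\mu$. A step of
the centre of $S_{\tau(u)}$ from $s$ to $s+1$ gives points
$y,y'\in\Lambda^\kappa$ that agree outside position $i$ and have
$y_i=\mu(s)$, $y'_i=\mu(s+1)$. Suppose that the constraint has a second
centre, in position $j$. Then there are $w,w'\in\Lambda^\kappa$ with
$w_i=\mu(s)$ and $w'_i=\mu(s+1)$, and with $w_j=w'_j$ equal to the value
that this centre prescribes. In this case replace $y,y'$ by
$\med(w,w',y)$ and $\med(w,w',y')$. These retain the properties of
$y,y'$ and have the prescribed value in position $j$. Doing this for
every constraint on $u$ gives two points of $M$ that differ by $e_u$ and
have the required projections. \qed

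Let $N_\gamma$ consist of disjoint stars $S_\tau$ and $S_{\tau'}$ and
one more constraint of kind $\kappa$, with the two centres in positions
$i$ and $j$ and new variables elsewhere. By Lemma \ref{network}, its
lattice projects onto $E^0_\gamma$. We call $\gamma$ a {\em gear} from
$\tau$ to $\tau'$, of {\em ratio} $\rho>0$, if $E^0_\gamma$ is infinite
and $t-\rho s$ is bounded on it. Equivalently, the periods of $N_\gamma$
project to a nonzero subgroup of the line $t=\rho s$. In particular,
$\rho$ is rational. The reversed coupling is then a gear of ratio
$1/\rho$. We will see that balance is equivalent to the following
condition.

\begin{description}
\item{(G)} Along every sequence of gears that leads from a type back to
itself, the product of the ratios is $1$.
\end{description}

Condition (G) is decidable. There are finitely many couplings, and the
periods of $N_\gamma$ are generated by the height vectors of the
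fundamental cycles in its finite graph of reachable boxes. So we can
list the gears with their ratios, and check the cycles that they form.

\section{Polynomial Cases}\label{poly}

\begin{lemma}\label{short}
If (G) holds, there is a constant $K_0$ such that every reachable box of
an instance with $n$ variables is $\sigma(x)$ for some $x\in\Lambda$
with $|x_v|\le K_0n$ for all $v$.
\end{lemma}

\pf By (G), there are positive integers $\pi(\tau)$ such that
$\pi(\tau')=\rho\,\pi(\tau)$ for every gear of ratio $\rho$ from $\tau$
to $\tau'$. After multiplying them by a common factor we may assume
that, whenever $J_\tau=\Z$, some period of $S_\tau$ has centre
coordinate $\pi(\tau)$. For such $\tau$ and $\omega=(\kappa,i)\in\tau$
we get
\begin{equation}\label{per}
\beta_\tau(t+\pi(\tau))=\beta_\tau(t),\qquad
\mu_{\tau,\omega}(t+\pi(\tau))=\mu_{\tau,\omega}(t)+\delta_{\tau,\omega},
\end{equation}
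where $\delta_{\tau,\omega}\ge0$ is the $i$th coordinate of a period of
$\kappa$. We write $\pi(v)$ for $\pi(\tau(v))$, and $\delta_i$ for the
number that belongs to position $i$ of a given constraint.

Choose $K$ larger than all $\pi(\tau)$, than the absolute values in all
finite $J_\tau$, and than the absolute values in all finite first
projections of the sets $E^0_\gamma$. Thus $|x_u|>K$ implies
$J_{\tau(u)}=\Z$.

\medskip\noindent{\bf Claim.} {\em Let $u,v$ be in linked positions
$i,j$ of a constraint of kind $\kappa$. Suppose that $|x_u|>K$ for some
$x\in\Lambda$, and that $\delta_i>0$. Then their coupling $\gamma$ is a
gear, and some period of $\kappa$ has coordinates $\delta_i,\delta_j$ in
positions $i,j$.}\medskip

Let $\mu,\mu'$ be the maps of the two ports. The first coordinate $s$ is
unbounded on $E^0_\gamma$, and $\mu(s)=\delta_is/\pi(u)+O(1)$. So Lemma
\ref{linked} applies to $i,j$ in $\kappa$ and gives $\rho_0>0$ such that
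$\mu'(t)-\rho_0\mu(s)$ is bounded on $E_\gamma$. Hence $\mu'$ is
unbounded. It follows that $J_{\tau(v)}=\Z$, $\delta_j>0$ and
$\mu'(t)=\delta_jt/\pi(v)+O(1)$. Thus $\gamma$ is a gear of ratio
$\rho_0\delta_i\pi(v)/(\delta_j\pi(u))$. This ratio equals
$\pi(v)/\pi(u)$, so $\delta_j=\rho_0\delta_i$. By Lemma \ref{linked}, a
period with $i$th coordinate $\delta_i$ has $j$th coordinate $\delta_j$.
This proves the claim.

Among the points of $\Lambda$ with the given box, choose $x$ with
$\sum|x_v|$ minimum. Join two variables if, in some constraint, they
determine a gear. There is a constant $K_1$ such that
$|x_u/\pi(u)-x_v/\pi(v)|\le K_1$ for joined variables. Suppose that
$|x_w|/\pi(w)>K+nK_1$ for some $w$, and let $W$ be the component of $w$
in the graph just defined. All $x_u$ with $u\in W$ have the same sign
$\varepsilon$ and satisfy $|x_u|>K$. Put $y_u=x_u-\varepsilon\pi(u)$ for
$u\in W$, and $y_u=x_u$ otherwise.

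We show that $y\in M$. By the Baker--Pixley theorem it is enough to
check $\mu_C(y)$ on pairs of positions, as each single coordinate is in
the right range. Unlinked pairs impose no further condition. If
$\mu_C(y)$ differs from $\mu_C(x)$ on a linked pair, the claim shows
that both variables are in $W$. It also shows that on this pair
$\mu_C(y)$ agrees with $\mu_C(x)-\varepsilon z$ for a period $z$ of the
kind of $C$. So $y\in M$.

As $y$ lies between $0$ and $x$, Lemma \ref{local} gives $y\in\Lambda$.
By (\ref{per}), $\sigma(y)=\sigma(x)$. This contradicts the choice of
$x$. \qed

\begin{lemma}\label{submod}
Let $F(x)$ be the least cost of a solution in $\sigma(x)$. Then
$F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$ for all $x,y\in\Lambda$. A
cheapest solution in a box is obtained by optimizing each variable once.
\end{lemma}

\pf Fix a forward move of $u$. By Lemma \ref{exchange}, the change in
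cost that it causes does not increase when $v\ne u$ first moves forward
inside its block. Blocks are strongly connected, so this change is the
same for all colours in the block of $v$. In other words, the cost
differences inside the block of $v$ are not affected by moves of other
variables. This proves the last statement. Together with Lemma
\ref{lattice}(c), it shows that these differences depend only on $x_v$.

So we can choose a best colour $b_v(t)$ for each height $t$, and $F(x)$
is the cost of the solution $v\mapsto b_v(x_v)$. Since
$b_v(t)\fw b_v(t+1)$, Lemma \ref{exchange} gives
$$F(x)+F(x+e_u+e_v)\le F(x+e_u)+F(x+e_v)$$
on every unit square in $\Lambda$. For general $x,y$, take direct paths
$(x^i)$ from $x\wedge y$ to $x$ and $(y^j)$ from $x\wedge y$ to $y$.
They change disjoint sets of coordinates, so the points $x^i\vee y^j$
form a grid of unit squares. Add the inequalities for these squares.
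\qed

\begin{theorem}\label{alg}
If $\CG(\Gamma)$ is bipartite and (G) holds, then every reachable
solution can be reached in $O(n^2)$ moves. A cheapest one, and moves
that lead to it, can be found in polynomial time.
\end{theorem}

\pf Let $N=\lceil K_0n\rceil$ and $\Lambda'=\Lambda\cap[-N,N]^V$. By
Lemma \ref{short}, every reachable solution lies in $\sigma(x)$ for some
$x\in\Lambda'$. It is reached by at most $nN$ moves along a direct path
and $n$ moves inside the box. For a given $x$ we can find such a path
greedily, because by Lemma \ref{lattice}(c) some step towards $x$ is
always possible. Hence $F$ can be evaluated on $\Lambda'$ in polynomial
time.

Represent $x$ by the set $\{(v,t):-N<t\le x_v\}$. This makes $\Lambda'$
a family of sets closed under union and intersection. A submodular
function on such a family can be minimized in polynomial time, given an
evaluation oracle, the least and greatest members, and, for each element
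of the greatest member, the least member containing it \cite{Sch}. We
find the greatest and least members by making positive, respectively
negative, steps within $[-N,N]^V$ for as long as possible. We find the
least member with $x_v\ge t$ by descending from the greatest one for as
long as this condition allows. Lemma \ref{lattice}(c) shows that none of
these procedures stops early. By Lemma \ref{submod}, we can therefore
minimize $F$ on $\Lambda'$. \qed

\section{NP-Hardness}\label{hard}

The first reduction follows the pattern of those in \cite{KZ,Tak}. We
have to check in addition that an optimal solution is reachable.

\begin{lemma}\label{odd}
If $\CG(\Gamma)$ is not bipartite, then MinREC($\Gamma$) is NP-hard.
\end{lemma}

\pf View a vertex $(a,b)$ as a bit carried by a variable with list
$\{a,b\}$, where $a$ means $0$ and $b$ means $1$. The vertex $(b,a)$ is
the complementary bit of the same variable. A conflict gives a cost
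$\psi$ on two bits, through a constraint whose other variables have
one-element lists. Fix a sufficiently small rational $w>0$. By adding
unary costs we can arrange, for every conflict, that
$$\psi(0,1)=\psi(1,0)=0,\qquad\psi(0,0)=w,\qquad w\le\psi(1,1)\le\infty.$$

Take a closed walk of odd length $m$ in $\CG(\Gamma)$. The edges that
are not conflicts form a matching, so we may assume that its first edge
is a conflict. Build a chain of bits $\ell_0,\ldots,\ell_m$ along the
walk, using a new variable after each conflict and complementing the bit
after any other edge. Its least cost is $0$ if $\ell_0\ne\ell_m$, and at
least $w$ if $\ell_0=\ell_m$. For $\ell_0=\ell_m=0$, the cost $w$ is
attained by $0,0,1,0,\ldots,1,0$. Add the unary cost
$w(\ell_0+\ell_m-1)$. The least cost is now at least $2w$ if both ends
are $1$, and $0$ otherwise.

Given a graph $G$, take a bit for each vertex, with cost $-w$ for the
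value $1$, and join the ends of each edge by such a chain. Start with
the pattern $0,0,1,0,\ldots,1,0$ on every chain. Every solution costs at
least $-w|S|$, where $S$ is a maximum independent set of $G$.

To attain this cost, flip the vertices of $S$, and flip
$\ell_1,\ldots,\ell_m$ in every chain whose last vertex is in $S$. A
constraint with one flipped variable goes from $(0,0)$ to $(0,1)$ or
$(1,0)$. A constraint with two flipped variables stays satisfied if its
bit $1$ is flipped first. Constraints of this second sort form a forest,
so some order of the flips suits them all. Hence the optimum is $-w|S|$.
\qed

For the rest of the section, $\CG(\Gamma)$ is bipartite and (G) fails.
By reversing and repeating a closed sequence of gears, we obtain gears
$\gamma_1,\ldots,\gamma_m$ that lead from a type $\tau$ to itself and
whose ratios have product $\lambda\ge2$. Write $\lambda=p/q$ in lowest
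terms.

The {\em train} is the following network. Take $m+1$ disjoint stars of
the successive types, with centres $u_0,\ldots,u_m$, and join $u_{k-1}$
to $u_k$ by a constraint as in $N_{\gamma_k}$. We call $u_0$ the {\em
input} and $u_m$ the {\em output}. A {\em system} is obtained from
disjoint copies of the train by identifying some inputs and outputs. All
inputs and outputs are called {\em terminals}. We require that the
terminals have integer {\em levels}, with the output of each train one
level above its input. A system is a network, and all its terminals have
type $\tau$.

A {\em staircase} is a two-way infinite nondecreasing path through $0$
on which every coordinate takes all integer values.

\begin{lemma}\label{system}
In a system, $M'$ contains a staircase, and $\Lambda=M$. Hence a vector
is in $\Lambda$ if and only if its restriction to each train is in the
lattice of the train.
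\end{lemma}

\pf Each $E_{\gamma_k}$ contains a staircase: project a direct path from
$0$ to a period of $N_{\gamma_k}$ that is positive on the centres, and
repeat it periodically.

In a train whose input has level $l$, give $u_k$ the rank $lm+k$. A
constraint with two centres joins consecutive ranks, and its coupling
depends only on these ranks. There is a staircase with one coordinate
for each rank whose projections to consecutive ranks are the chosen
staircases. Indeed, add the ranks one at a time, inserting the
increments of the new coordinate between those of the previous one as
the chosen staircase prescribes.

Now give each centre the coordinate of its rank. Centres of equal rank
share no constraint, so they can be increased one after another. This
yields a staircase in $M'$. Any $x\in M'$ lies between two of its
points. Taking the minimum with $x$ turns the part between them into a
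path from the lower one to $x$. So $M'$ is connected, and Lemma
\ref{network} gives $\Lambda=M$. The last statement follows because each
variable has the same type in the system as in its train. \qed

Let $E$ be the projection of the lattice of the train to its input and
output. It is closed under $\wedge$ and $\vee$, it contains a staircase,
and $t-\lambda s$ is bounded on it. So the periods of the train project
onto $\Z\cdot(a,\lambda a)$ for some positive integer $a$. In
particular, $\beta_\tau(t+a)=\beta_\tau(t)$.

\begin{lemma}\label{long}
Let $k$ trains be joined in series, with first terminal $u$ and last
terminal $v$. This system has a period $z$ with $z_u>0$, and all its
periods satisfy $z_v=\lambda^kz_u$. Some reachable solution needs at
least $\lfloor\lambda^k/2\rfloor/|D|$ moves.
\end{lemma}

\pf By Lemma \ref{system}, $\Lambda_u=\Lambda_v=\Z$ and
$x_v-\lambda^kx_u$ is bounded on $\Lambda$. This gives the statement on
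periods. Take $x\in\Lambda$ with $x_v=\lfloor\lambda^k/2\rfloor$. Every
walk from $f$ to $\sigma(x)$ gives $v$ a height in $x_v+\lambda^k\Z$,
and a move changes this height by less than $|D|$. \qed

Long walks do not by themselves imply hardness, and $F$ is still
submodular. We will store a cut of a graph in the digits of one
exponentially large height. The digits are in base $\lambda$, much as in
the rational base number systems of \cite{AFS}. The difficulty is that a
unary cost sees only a colour and not a height, and that distant digits
have to interact.

We use two conventions. First, we may {\em require} a variable to end
with a given colour. This is enforced by a penalty on all other colours
that exceeds the total range of the remaining costs, so it does not
restrict the moves. Second, we ignore the finite costs of the
constraints themselves. They are made negligible by multiplying all
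unary costs at the end by a sufficiently large integer.

Order $D$ linearly so that the starting colour of the terminals is
least. For $(s,t)\in E$, choose a point $x$ of the lattice of the train
that projects to $(s,t)$. To {\em pin} a train at $(s,t)$, require each
of its variables to end with the least colour of its block in
$\sigma(x)$. This can be done precisely when the height vector of the
train differs from $x$ by a period. So a pinned train imposes the
relation $(s,t)+\Z\cdot(a,\lambda a)$ on its terminals. Pinned trains
that share a terminal impose nothing more, since each asks for the least
colour of its block.

A {\em register} is a terminal that is the input of a train pinned at
$(0,0)$ whose output is used nowhere else. Its height is $aX$ for an
integer $X$, and we identify the register with $X$. A relation or a cost
on registers is {\em expressible} if we can obtain it by adding trains,
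requirements and unary costs, fixing some terminals by one-element
lists, and minimizing over the new variables. Costs are taken up to a
known additive constant.

\begin{lemma}\label{arith}
The following are expressible with a bounded number of trains.
\begin{description}
\item{\rm (a)} The relation $X=0$, and the relation $d\le Y-X\le d'$ for
fixed integers $d\le d'$ and registers on the same level.
\item{\rm (b)} Every rational cost that depends only on $Y\bmod p$.
\item{\rm (c)} The relations $X=\lfloor Y/\lambda\rfloor$ and
$Y=\lceil\lambda X\rceil$, where $Y$ is one level above $X$.
\end{description}
Moreover, for any $k$ and any rational $r$, the cost $rY$ is expressible
with $O(k)$ trains, together with a restriction on $Y$ that holds
whenever $0\le Y<\lambda^k$.
\end{lemma}

\pf (a) To impose $X=0$, reduce the list of the terminal to its starting
colour. We continue to measure heights with the original lists. A
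terminal that never moves has height $0$. Conversely, a direct path from
$0$ to $x$ has no step of any variable with $x_v=0$. So exactly the
points with $X=0$ remain reachable, also when several terminals are
fixed.

Since $E$ contains a staircase, for $k=1,\ldots,a$ there is $t_k$ with
$(k-1,t_k),(k,t_k)\in E$. Take terminals $w_0=X,w_1,\ldots,w_a=Y$ on one
level and $w'_1,\ldots,w'_a$ on the next. Add trains from $w_{k-1}$ and
from $w_k$ to $w'_k$. If we pin them at $(k-1,t_k)$ and $(k,t_k)$, then
$w_k$ has height $aX+k$. This expresses $Y=X+1$.

Without the pins, we get a symmetric relation on $X,Y$ that contains
$(0,0)$ and $(0,1)$. It is invariant under adding $(1,1)$, it is closed
under $\vee$, and $Y-X$ is bounded on it. As $(0,d)\vee(j,j)=(j,d)$ for
$0\le j\le d$, it has the form $|Y-X|\le c$ with $c\ge1$. The conditions
$|Y-(X+c)|\le c$ and $|Y-(X+1-c)|\le c$ together say that
$0\le Y-X\le1$. Composing this relation with itself and with shifts
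gives (a).

(b) Add a train with output $Y$ and a new input. Charge $1$ for each of
its variables that does not end with the least colour of its starting
block. The least charge $g(Y)$ is finite. It has period $p$, because
$ap=q\lambda a$. It is zero if and only if $aY\in\lambda a\Z$, that is,
$p\mid Y$. So $\min\{g(Y'):1\le Y'-Y\le p-1\}$ is a positive multiple of
the indicator function of $p\Z$. Nonnegative combinations of its shifts
give every function of $Y\bmod p$, up to a constant.

(c) A train pinned at $(0,0)$ from $X'$ to $Y'$ expresses $qY'=pX'$,
that is, $(X',Y')=(qj,pj)$ for some integer $j$. With (a), this
expresses
$$\lfloor(X-i)/q\rfloor=\lfloor(Y-\lceil\lambda i\rceil)/p\rfloor .$$
Impose this for $i=0,\ldots,q-1$. It then says, for every integer
$h=qj+i$, that $X\ge h$ if and only if $Y\ge\lambda h$. So
$X=\lfloor Y/\lambda\rfloor$. Further, $Y=\lceil\lambda X\rceil$ holds
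if and only if $\lfloor Y/\lambda\rfloor=X$ and
$\lfloor(Y-1)/\lambda\rfloor=X-1$.

For the last statement, take registers $Y_0=Y$ and
$Y_{j+1}=\lfloor Y_j/\lambda\rfloor$ for $j<k$, and impose $Y_k=0$. This
holds whenever $0\le Y<\lambda^k$. Then
$Y=\sum_{j<k}\lambda^j(Y_j-\lambda Y_{j+1})$. The $j$th term depends
only on $Y_j\bmod p$, so (b) applies. \qed

\begin{lemma}\label{cut}
If $\CG(\Gamma)$ is bipartite and (G) fails, then MinREC($\Gamma$) is
NP-hard.
\end{lemma}

\pf We reduce from the maximum cut problem for a graph $G$ on the
vertices $1,\ldots,n$. Square brackets denote $1$ for a true statement
and $0$ for a false one.

Take registers $X_l$ on levels $l=0,\ldots,n$, with $X_0=0$ and
$X_{l-1}=\lfloor X_l/\lambda\rfloor$. For $l\ge1$ put
$$d_l=X_l-\lceil\lambda X_{l-1}\rceil,\quad
m_l=\lceil\lambda(X_{l-1}+1)\rceil-\lceil\lambda X_{l-1}\rceil,\quad
b_l=[d_l>0].$$
All three depend only on $X_l\bmod p$. We have $2\le m_l\le p$, and for
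given $X_{l-1}$ the digit $d_l$ ranges over $0,\ldots,m_l-1$. So every
vector $b\in\{0,1\}^n$ occurs. It will describe the cut.

A {\em signal} on level $l$ is a register $W$ with $0\le W-X_l\le1$. Its
{\em bit} is $e=W-X_l$. Let $h$ have period $p$, and choose $\hat h$
with $\hat h(t+1)-\hat h(t)=h(t)$. Then
$e\,h(X_l)=\hat h(W)-\hat h(X_l)$, and $\hat h$ is the sum of a linear
function and a function of period $p$. By Lemma \ref{arith}, every cost
that depends only on $e$ and $X_l\bmod p$ is therefore expressible.

We now pass bits from one level to the next. Let $W$ and $W'$ be signals
on levels $l-1$ and $l$, with bits $e$ and $e'$, and let
$Y=\lceil\lambda W\rceil$. Then
\begin{equation}\label{copy}
|W'-Y|=|d_l+e'-m_le|=[e\ne e']+
\begin{cases}d_l&\mbox{if }e=0,\\ m_l-1-d_l&\mbox{if }e=1.\end{cases}
\end{equation}
This cost is at most $p$. It is expressible as the minimum of $2Z-W'-Y$
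over registers $Z$ with $0\le Z-W'\le p$ and $0\le Z-Y\le p$. The last
term in (\ref{copy}) is unwanted, but for two complementary bits these
terms add up to $m_l-1$, which we can subtract.

Accordingly, for $1\le i\le l\le n$ take two signals on level $l$, with
bits $e_{i,l}$ and $\bar e_{i,l}$. They are {\em correct} if
$e_{i,l}=b_i$ and $\bar e_{i,l}=1-b_i$, respectively. For $i<l$ let
$R_{i,l}$ be the cost (\ref{copy}) for $e_{i,l-1},e_{i,l}$, and let
$\bar R_{i,l}$ be this cost for $\bar e_{i,l-1},\bar e_{i,l}$. Put
$$Q_l=[e_{l,l}\ne b_l]+[\bar e_{l,l}\ne1-b_l]
+\sum_{i<l}\big(R_{i,l}+\bar R_{i,l}-(m_l-1)\big).$$
Always $|Q_l|\le2pn$. If all signals on level $l-1$ are correct, then
$Q_l$ is the number of incorrect signals on level $l$. With
$N=(2p+1)n^2+1$, take the total cost
$$\sum_{l=1}^nN^{n+1-l}Q_l\ -\sum_{ij\in E(G),\ i<j}[e_{i,j}\ne b_j].$$
If $l$ is the first level with an incorrect signal, this is at least
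$N^{n+1-l}-2pn^2N^{n-l}-n^2>0$. If all signals are correct, it is minus
the size of the cut $b$.

When all signals are correct and each $Z$ is chosen optimally, every
register that carries a linear cost lies in $[0,\lambda^k)$ for a
suitable $k=O(n)$. So the restrictions in Lemma \ref{arith} exclude no
cut, and by Lemma \ref{system} the corresponding solutions are
reachable. Hence the optimum determines the size of a maximum cut. The
system has $O(n^3)$ trains, and its costs have polynomially many digits.
\qed

Theorems \ref{diam} and \ref{main} now follow. If $\CG(\Gamma)$ is not
bipartite, Lemma \ref{odd} applies. If it is bipartite, Theorem
\ref{alg} and Lemma \ref{long} show that the two cases of Theorem
\ref{diam} occur according to whether the decidable condition (G) holds
or fails. The complexity in these cases is given by Theorem \ref{alg}
and Lemma \ref{cut}.

\section{Graphs and Locally Semicomplete Digraphs}\label{dig}

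\noindent{\bf Proof of Corollary \ref{cor}: } Let $h=|V(H)|$. Suppose
that $\CG(H)$ is bipartite and (G) fails. For every $k$, Lemma
\ref{long} gives a connected instance with a period $z$ such that
$z_v=\lambda^kz_u>0$. We realize $z$ by a closed walk that follows a
direct path and then moves inside the starting box. In both parts we
obtain a contradiction by bounding $z_v/z_u$ in terms of $h$.

(a) Take $k$ even, so that $u$ and $v$ are joined by a path with an even
number of edges. Let $I_0$ be the instance consisting of one edge with
full lists. For colours $a,b$ with a common neighbour, let $\ell(a,b)$
be the length of the move from $a$ to $b$ in $I_0$. By (P1) it does not
depend on the neighbour, and by symmetry it does not depend on the end
that moves. Let $\ell(w)$ be the sum of these numbers over the moves of
a variable $w$ in our closed walk. For each edge $ww'$, the pair
$(\ell(w),\ell(w'))$ is a period of $I_0$ started at $(f(w),f(w'))$.

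For two edges $ww'$ and $ww''$, these starting solutions differ by at
most one move, so they have the same periods. Also, by connectivity, the
ends of $I_0$ are linked for all edges of the instance or for none. In
the latter case the solutions of $I_0$ that are reachable form a product
set. Then the available sets in our instance never change, contrary to
$z_u>0$. So the ends are linked. As $(0,\ell(w')-\ell(w''))$ is a
period, Lemma \ref{linked} gives $\ell(w')=\ell(w'')$. Hence
$\ell(v)=\ell(u)\le hz_u$.

At most $\ell(v)$ of the $z_v$ steps of $v$ have positive length in
$I_0$. Between them $v$ stays within a block of $I_0$. The colours of
such a block have the same neighbourhood in $H$, since available sets
are constant on boxes. So the colours that $v$ visits during this time
remain available throughout it, and by (P1) it makes fewer than $h$
steps. Thus $z_v\le h(\ell(v)+1)\le2h^2z_u$, which fails for large $k$.
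The first statement now follows from Theorem \ref{main}.

The circular clique $K_{p/q}$ has vertex set $\Z_p$, and $a,c$ are
adjacent if the residue $r$ of $c-a$ lies in $[q,p-q]$. In particular,
$K_3=K_{3/1}$. Let $p<4q$. Put $a\fw b$ if the residue of $b-a$ is less
than $p/2$, and break ties arbitrarily. If $ac$, $bc$, $ad$ are edges,
then $b=a+s$ and $d=c+t$ with $r-s,\ r+t\in[q,p-q]$. Here
$|s|,|t|\le p-2q<p/2$, so the signs of $s$ and $t$ give the sides of
$(a,b)$ and $(c,d)$. If the signs agree, then $r-s+t$ lies between $r-s$
and $r+t$, and $bd$ is an edge. So the conflict graph is bipartite.

(b) Suppose that a vertex $o$ dominates a directed triangle on $\Z_3$.
For each $i\in\Z_3$, the graph $\CG(H)$ contains the path
$$(o,i),\ (i+1,i+2),\ (i+2,i+1),\ (o,i+1).$$
These paths form a closed walk of length $9$, so MinREC($H$) is NP-hard.
Reversing all arcs does not change $\CG(H)$, so the same holds for a
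triangle that dominates a vertex.

Otherwise every in- and out-neighbourhood induces a transitive
tournament. Let $T$ be any tournament containing $H$. Let $ac$, $bc$,
$ad$ be arcs of $H$ with $a\ne b$ and $c\ne d$. Then $a,b$ are adjacent
in $H$, and so are $c,d$. If $ab$ and $cd$ are arcs, then $bcd$ is a
directed path in the out-neighbourhood of $a$. If $ba$ and $dc$ are
arcs, then $bad$ is a directed path in the in-neighbourhood of $c$. In
both cases $bd$ is an arc. So $T$ is a side of a bipartition of
$\CG(H)$, and all blocks in our instance are single colours.

By a theorem of Bang-Jensen \cite{BJ} (see also \cite{BJG}), every
connected component of such a digraph is {\em round}. That is, it can be
placed on a circle so that the out-neighbours of each vertex immediately
follow it and its in-neighbours immediately precede it. Count a forward
move as a clockwise displacement and a backward move as an anticlockwise
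one. For an arc $ww'$ of the instance, the clockwise distance from the
colour of $w$ to the colour of $w'$ changes by the displacement of $w'$
minus that of $w$. So all variables have the same total displacement on
a closed walk. Each forward step contributes between $1$ and $h$, whence
$z_v\le hz_u$. This fails for large $k$, so $H$ is balanced. \qed

\begin{proposition}\label{example}
Let $H$ have vertex set $\Z_8$ and arcs from each $a$ to $2a$, $2a+1$
and $2a+2$. Then $\CG(H)$ is bipartite and $H$ is not balanced. Hence
MinREC($H$) is NP-hard.
\end{proposition}

\pf Put $a\fw b$ if $b-a\in\{1,2,5\}$, and orient the pairs with
$b-a=4$ arbitrarily. Let $ac$, $bc$, $ad$ be arcs and let $bd$ not be
one. Then either $b-a\in\{1,5\}$, $c=2a+2$ and $c-d\in\{1,2\}$, or
$a-b\in\{1,5\}$, $c=2a$ and $d-c\in\{1,2\}$. So every conflict joins the
two sides.

Consider the directed path $v_0v_1\ldots v_n$ with full lists and all
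starting colours $0$. For $i\ge1$, each move changes the colour of $v_i$
by $\pm1$ or $\pm2$. Let $y_i\in\Z$ be the sum of these changes. The
integer $y_{i+1}-2y_i$ changes by at most $4$ in a move and is congruent
to $0$, $1$ or $2$ modulo $8$, so it stays in $\{0,1,2\}$. If $v_1$ has
colour $1$, then $y_1\ge1$ or $y_1\le-7$, and hence $|y_n|\ge2^{n-1}$.
Reaching such a solution takes at least $2^{n-2}$ moves.

Such a solution is reachable. In any solution $s$ we can add $1$ to the
colour of the first $v_i$ with $s(v_{i+1})=2s(v_i)+2$, or to the colour
of $v_n$ if there is none. This rule never moves $v_0$ twice in a row,
so repeating it makes $y_1+\cdots+y_n$ unbounded. Then $y_1$ is
unbounded too, and it passes through $1$. \qed

\end{document}
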